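# A short proof of the conductance bound for graphlet random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected graph with $n$ nodes and maximum degree $\Delta$, and let $2\le k<n$. The graphlet walk moves among the connected induced $k$-node subgraphs of $G$ by exchanging one node at a time. Agostini, Bressan and Haddadan bounded its conductance from below by that of $G$ divided by $4k^3(4\Delta)^{k-1}$. We give a short, self-contained proof with the smaller divisor $2k^3(e\Delta)^{k-1}$. For fixed $k$, a real-valued version of the argument shows that the lazy graphlet walk mixes at most $O(\Delta^{k-1}\log n)$ times more slowly than the lazy walk on $G$.

*Keywords:* Graph algorithms; Graphlets; Random walks; Conductance

## 1. Introduction

The connected induced $k$-node subgraphs of a graph $G$ are called its $k$-*graphlets*. One way to sample them is to walk at random on the graph $\mathcal G_k$ in which two graphlets are joined when they share $k-1$ nodes. The cost of a sample then depends on the mixing time $t(\mathcal G_k)$, and so on the conductance $\Phi(\mathcal G_k)$. For a connected $G$ with $n>k\ge2$ nodes and maximum degree $\Delta$, Agostini, Bressan and Haddadan [1, Theorem 2] proved that

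$$\Phi(\mathcal G_k)\ \ge\ \frac{\Phi(G)}{4k^3(4\Delta)^{k-1}}. \tag{1}$$

Other known upper bounds on the mixing time do not yield (1). Those of Bressan et al. [4] and of Matsuno and Gionis [6] are polynomial in $n$, however well $G$ expands. Bressan [3] proved $t(\mathcal G_k)\le t(G)\,k^{O(k)}(\Delta/\delta)^{k-1}\log n$, where $\delta$ is the minimum degree, for the variant in which adjacent graphlets must have a connected intersection. His argument is spectral, and converting it to a conductance bound by Cheeger's inequality squares $\Phi(G)$.

The proof in [1], the only proof of (1) that we know, turns a cut of $\mathcal G_k$ into a cut of $G$ by a majority vote at each node. Controlling the outvoted graphlets takes a decomposition of the volumes and two case distinctions, and the argument runs through six lemmata. In this note we drop the vote. We take the union of the graphlets on each side of the cut and let the two unions overlap. The overlap separates $G$, and each node in it accounts for a number of cut edges proportional to its degree. This gives (1), with a better constant, from two short lemmata and three inequalities. We keep two ingredients of [1] and prove both below: a standard count of graphlets (see also [2, Lemma 2.1]), and the charging of a node's degree to a clique of $\mathcal G_k$, which appears in the proof of [1, Lemma 3].

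For fixed $k$, the bound $t(\mathcal G_k)=t(G)\cdot\tilde O(\Delta^{2(k-1)})$ is stated in [1] as a consequence of (1). The usual inequalities between conductance and mixing time give it only with $t(G)^2$ in place of $t(G)$. We therefore prove it directly in Section 3, with exponent $k-1$, as in [3] for the variant walk. That section is not needed for (1). The slowly mixing examples of [1] are a separate result, which we do not revisit.

### 1.1. Preliminaries and notation

Throughout, $G=(V,E)$ is a simple connected graph with $n$ nodes and maximum degree $\Delta$, and $2\le k<n$. (For $k=n$ there is one graphlet and no cut to bound.) In any graph, $d_x$ denotes the degree of $x$. For a set $U$ of nodes, $\mathrm{vol}(U)=\sum_{x\in U}d_x$, and $c(U)$ counts the edges with exactly one end in $U$.

**Definition 1.** The *conductance* $\Phi(H)$ of a graph $H$ is the minimum of $c(U)/\mathrm{vol}(U)$ over all $U$ with $0<\mathrm{vol}(U)\le\frac12\mathrm{vol}(V(H))$.

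Since $c(U)\le\mathrm{vol}(U)$, we have $\Phi(H)\le1$. The lazy walk on $H$ stays put with probability $1/2$ and otherwise moves to a uniformly random neighbor.

**Definition 2.** For a connected graph $H$, the *mixing time* $t(H)$ is the least number of steps after which the lazy walk, from every starting node, is within total variation distance $1/4$ of its stationary distribution.

A set $S\subseteq V$ is *connected* if $G[S]$ is. We identify graphlets with connected $k$-sets, and write $\mathcal V_k$ for the set of all graphlets and $\mathcal V_k(v)$ for those containing $v$. The graph $\mathcal G_k$ has node set $\mathcal V_k$, and an edge $gh$ whenever $|g\cap h|=k-1$. Every connected set of at most $k$ nodes lies in some graphlet, because we can keep adding neighbors to it until it has $k$ nodes.

## 2. A lower bound on the conductance of $\mathcal G_k$

Since $e<4$, the following theorem implies (1).

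**Theorem 1.** *If $G$ is connected and $2\le k<n$, then*
$$\Phi(\mathcal G_k)\ \ge\ \frac{\Phi(G)}{2k^3(e\Delta)^{k-1}}.$$

We need two lemmata. The first is the standard count.

**Lemma 1.** *Every $v\in V$ satisfies $\mathrm{vol}(\mathcal V_k(v))\le k^2(e\Delta)^{k-1}d_v$.*

**Proof.** A neighbor of a graphlet $g$ arises by deleting one node and adding a neighbor of a remaining node, so $d_g\le k^2\Delta$.

Given $g\ni v$, pick a neighbor $u\in g$ of $v$ and explore $g$ by breadth-first search, starting from the queue $v,u$. The search finds all of $g$ after reading at most $k-1$ adjacency lists of $G$, hence at most $(k-1)\Delta$ entries. Exactly $k-2$ of these entries add a node to the queue, and their positions, together with $u$, determine $g$. Thus
$$|\mathcal V_k(v)|\le d_v\binom{(k-1)\Delta}{k-2}\le d_v\,\frac{(k-1)^{k-2}}{(k-2)!}\,\Delta^{k-2}\le d_v\,e^{k-1}\Delta^{k-2}.$$
Multiplying the two bounds gives the claim. □

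For the second lemma, color each graphlet red or blue. Call a connected set *mixed* if it lies both in a red graphlet and in a blue one.

**Lemma 2.** *If $\{v\}$ is mixed, then at least $d_v/k$ red–blue edges $gh$ of $\mathcal G_k$ have $v\in g\cap h$.*

**Proof.** Let $S$ be a maximal mixed set containing $v$, and let $g\supseteq S$ be red and $h\supseteq S$ be blue. Then $|S|\le k-1$. As $g$ and $h$ are connected, there are nodes $x\in g\setminus S$ and $y\in h\setminus S$, each with a neighbor in $S$. If $|S|\le k-2$, some graphlet contains $S\cup\{x,y\}$. If that graphlet is blue then $S\cup\{x\}$ is mixed, and if it is red then $S\cup\{y\}$ is mixed. Both contradict maximality, so $|S|=k-1$.

The graphlets containing $S$ therefore form a clique of $\mathcal G_k$. If $r\ge1$ of them are red and $b\ge1$ are blue, the clique has $rb$ edges of the required kind. Each neighbor of $v$ either lies in $S\setminus\{v\}$ or completes $S$ to a graphlet, so
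$$d_v\le k-2+r+b\le k-1+rb\le k\,rb. \qquad\square$$

**Proof of Theorem 1.** Take any $\mathcal U\subset\mathcal V_k$ with $0<\mathrm{vol}(\mathcal U)\le\frac12\mathrm{vol}(\mathcal V_k)$, and give $\mathcal U$ one color and its complement the other. Let $R\subseteq V$ be the union of the red graphlets and $B\subseteq V$ the union of the blue ones, with the colors named so that $\mathrm{vol}(R)\le\mathrm{vol}(B)$. Put $M=R\cap B$.

*From $\mathcal U$ to $R$.* Both color classes have volume at least $\mathrm{vol}(\mathcal U)$, and each red graphlet belongs to $\mathcal V_k(v)$ for $k$ nodes $v\in R$. By Lemma 1,
$$\mathrm{vol}(\mathcal U)\le\frac1k\sum_{v\in R}\mathrm{vol}(\mathcal V_k(v))\le k(e\Delta)^{k-1}\,\mathrm{vol}(R). \tag{2}$$

*From $R$ to $M$.* Every edge of $G$ lies in a graphlet, so it lies inside $R$ or inside $B$. Hence every edge leaving $A=R\setminus B$ ends in $M$. Also, $A$ is disjoint from $B$ and has no larger volume, so $\mathrm{vol}(A)\le\frac12\mathrm{vol}(V)$. Thus $\Phi(G)\,\mathrm{vol}(A)\le c(A)\le\mathrm{vol}(M)$. Since $R=A\cup M$ and $\Phi(G)\le1$,
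$$\Phi(G)\,\mathrm{vol}(R)\le2\,\mathrm{vol}(M). \tag{3}$$

*From $M$ to the cut.* Sum the bound of Lemma 2 over $v\in M$. A red–blue edge $gh$ is counted at most $|g\cap h|<k$ times, so
$$\mathrm{vol}(M)\le k^2c(\mathcal U). \tag{4}$$

Together, (2), (3) and (4) give $\Phi(G)\,\mathrm{vol}(\mathcal U)\le2k^3(e\Delta)^{k-1}c(\mathcal U)$. □

## 3. An upper bound on the mixing time of $\mathcal G_k$

We now replace the two colors by real numbers. For a function $f$ on the nodes of a connected graph $H$ with at least two nodes, let
$$D(f)=\sum_{xy\in E(H)}(f(x)-f(y))^2,\qquad Q(f)=\min_{m\in\mathbb R}\sum_x d_x(f(x)-m)^2.$$
We use three standard facts [5, Chapters 12 and 13]. The relaxation time $\tau(H)$ of the lazy walk is the maximum of $2Q(f)/D(f)$ over nonconstant $f$. It satisfies $\tau(H)\ge1$. Finally,
$$(\tau(H)-1)\ln2\ \le\ t(H)\ \le\ \big\lceil\tau(H)\ln\big(4\,\mathrm{vol}(V(H))\big)\big\rceil. \tag{5}$$

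These facts apply to $\mathcal G_k$. It has at least two nodes because $n>k$ and the graphlets cover $V$. Moreover, any coloring that uses both colors has $R\cap B\neq\emptyset$, since otherwise $R$ and $B$ would split $G$ into two parts with no edge between them. By Lemma 2 there is then a red–blue edge, so $\mathcal G_k$ is connected.

**Theorem 2.** *If $G$ is connected and $2\le k<n$, then $\tau(\mathcal G_k)\le2k^3(4e\Delta)^{k-1}\tau(G)$. In particular, for fixed $k$,*
$$t(\mathcal G_k)=t(G)\cdot O(\Delta^{k-1}\log n).$$

**Proof.** Fix $f:\mathcal V_k\to\mathbb R$. For a nonempty connected set $S$ with $|S|<k$, let $w(S)$ be the maximum of $f(g)-f(h)$ over graphlets $g,h\supseteq S$. Write $w(v)=w(\{v\})$ and $W=\sum_v d_vw(v)^2$. The quantity $W$ plays the role of $\mathrm{vol}(M)$.

*From $W$ to $D(f)$.* Suppose $|S|\le k-2$, and let $g,h$ attain $w(S)$. Choose $x$ and $y$ as in Lemma 2. Comparing $g$ and $h$ with a graphlet containing $S\cup\{x,y\}$ gives
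$$w(S)\le w(S\cup\{x\})+w(S\cup\{y\}).$$
So we can add a node to $S$ while keeping at least half of $w(S)$. Starting from $\{v\}$, we reach a connected $(k-1)$-set $S\ni v$ with $w(v)\le2^{k-2}w(S)$.

If $w(v)>0$, the graphlets containing $S$ form a clique of size $q\ge2$, and $d_v\le k-2+q\le kq/2$. The edge between a maximizer and a minimizer of $f$ on this clique contributes $w(S)^2$ to $D(f)$. Each other member contributes at least $w(S)^2/2$ through its edges to these two. The clique thus contributes at least
$$\frac q2\,w(S)^2\ \ge\ \frac{d_v\,w(v)^2}{k\,4^{k-2}}.$$
An edge $gh$ is used only by nodes $v\in g\cap h$, so summing over $v$ yields
$$W\le k^24^{k-2}D(f). \tag{6}$$

*From $Q(f)$ to $W$.* Define $F(v)=\max_{g\ni v}f(g)$, so that $0\le F(v)-f(g)\le w(v)$ whenever $v\in g$. Every edge $uv$ of $G$ lies in a graphlet, whence $|F(u)-F(v)|\le\max\{w(u),w(v)\}$. Therefore $D(F)\le W$, and $Q(F)\le\tau(G)W/2$. Let $m$ attain $Q(F)$. For $v\in g$ we have $(f(g)-m)^2\le2(F(v)-m)^2+2w(v)^2$. By Lemma 1 and $\tau(G)\ge1$,
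$$Q(f)\le\frac1k\sum_{v\in V}\sum_{g\ni v}d_g(f(g)-m)^2\le2k(e\Delta)^{k-1}\big(Q(F)+W\big)\le3k(e\Delta)^{k-1}\tau(G)\,W. \tag{7}$$

By (6) and (7), $2Q(f)\le\frac32k^3(4e\Delta)^{k-1}\tau(G)D(f)$, which proves the first claim. The second follows from (5), because $t(G)\ge1$ and $\mathrm{vol}(\mathcal V_k)\le n^{2k}$. □

Both theorems also hold for the variant of $\mathcal G_k$ studied in [3]. Every edge used in Lemma 2 and in (6) joins two graphlets with a connected intersection, and deleting the other edges only lowers the volumes in Lemma 1.
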